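# Approximating infinite-dimensional processes by damped observable operator models

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary symbol process has an observable operator model (OOM) of dimension $m$ exactly when its Hankel matrix has rank at most $m$. For real data the rank is small only approximately, and spectral learning relies on the hope that this suffices. We prove that it does, in total variation, for every $\psi$-mixing process. If $\Delta_m$ is the Euclidean norm of the past–future singular values beyond the $m$-th, then some $m$-dimensional signed OOM reproduces the distribution of $n$ consecutive symbols up to $n^\kappa\Delta_m$. The exponent $\kappa$ depends only on a dependence constant of the process. The dimension, spectral gaps and condition numbers do not enter. The factor available from earlier work is about $m^{\log_2 n}$, for models that vary with time. Simply discarding small singular values fails, because the truncated model can explode at a fixed exponential rate however small $\Delta_m$ is. We cure this by multiplying all operators with one symmetric *damping* matrix, built from a hierarchy of time scales. We also prove a converse, and we derive learning rates for infinite-dimensional processes. For spectral tails $\exp(-m^\gamma)$, the minimax redundancy of $N$ symbols has the exact order $(\log N)^{1+2/\gamma}$.

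## 1 Introduction

An observable operator model computes the probability of a word by multiplying one matrix per symbol [13]. The theory of these models, and of the algorithms that learn them, mostly assumes that the data come from a process of finite dimension.

Jaeger, Zhao, Kretzschmar, Oberstein, Popovici and Kolling [14] point out that this assumption is almost never met. In their closing discussion they suggest a substitute: if the limiting singular value spectrum of a process thins out rapidly, then for the purposes of learning the process should behave like a low-dimensional one. They also report that learnt models usually assign negative values to some words, and that their states may explode.

We turn their suggestion into a theorem. It applies to processes with *bounded dependence*, a class which contains all finite-dimensional processes and all $\psi$-mixing processes. There are three results.

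- **A thin spectrum yields a good model.** Let $\mathrm{err}_m(n)$ be the least $\ell^1$ error of an $m$-dimensional model on words of length $n$, and let $\Delta_m$ be the spectral tail. Then
$$\mathrm{err}_m(n)\le n^{\kappa}\Delta_m\qquad(m\ge1,\ n\ge2),$$
where $\kappa$ depends only on the dependence constant. A tail $\Delta_m=O(m^{-\beta})$, with any $\beta>0$, therefore gives models whose dimension is polynomial in the horizon and the inverse error.
- **A good model requires a thin spectrum.** When adjacent blocks have bounded dependence, approximation errors decay superpolynomially, or exponentially, in $m$ if and only if the finite-window spectral tails do.
- **A thin spectrum makes a process learnable.** If $\Delta_m$ decays faster than every power, the next symbol can be predicted from one training string of length $N$ with excess log-loss $N^{-1+o(1)}$.

The results have limitations. Our models are *signed*: they may assign negative values, of total mass at most the error bound. We show that this cannot be avoided. The exponent $\kappa$ is large, and we do not claim that it is optimal. Finally, the construction uses the true process, and the predictor is not computationally efficient.

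Sections 2 through 4 state the problem, exhibit two obstacles and review earlier work. Sections 5 through 7 prove the main result. Sections 8 and 9 treat the converse and learning.

## 2 The Basic Ideas Behind Spectral Tails

Let $(X_t)$ be a stationary process over an alphabet $O$ of size $\alpha\ge2$. We write $P(\bar a)$ for the probability of the word $\bar a$, $P_n$ for the distribution on $O^n$, and $\varepsilon$ for the empty word. Logarithms are natural. Terms with a zero denominator are omitted from all sums and matrices.

For $P(\bar a)>0$, the *prediction function* $f_{\bar a}$ is the map $\bar b\mapsto P(\bar b\,|\,\bar a)$. The *observable operators* act on functions of words by $(t_af)(\bar b)=f(a\bar b)$. We put $t_{a_1\cdots a_l}=t_{a_l}\cdots t_{a_1}$, so that $t_{\bar a}f_\varepsilon=P(\bar a)f_{\bar a}$. The same order convention applies to matrices.

**Definition 1** *A* signed OOM *of dimension $m$ is a triple $\mathcal A=(\mathbb R^m,(\tau_a)_{a\in O},w_0)$ which satisfies*
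$$\mathbf 1w_0=1,\qquad \mathbf 1\mu=\mathbf 1,\qquad \mu w_0=w_0,$$
*where $\mathbf 1=(1,\dots,1)$ and $\mu=\sum_a\tau_a$. It assigns the values $P_{\mathcal A}(\bar a)=\mathbf 1\tau_{\bar a}w_0$, and it is* valid *if these are all non-negative. Its* error at horizon $n$ *is*
$$d_n(\mathcal A)=\sum_{\bar a\in O^n}|P_{\mathcal A}(\bar a)-P(\bar a)|.$$
*The infimum of $d_n(\mathcal A)$ over signed OOMs of dimension at most $m$ is denoted by $\mathrm{err}_m(n)$.*

Summing out the last symbol shows that $d_n(\mathcal A)$ is non-decreasing in $n$.

A signed OOM with small error can still be used as a generator. After $\bar a$, draw the next symbol $a$ with probability proportional to $\max(P_{\mathcal A}(\bar aa),0)$, or uniformly if all these numbers vanish. The resulting distribution on $O^n$ is within $\ell^1$ distance $2n\,d_n(\mathcal A)$ of $P_n$. To see this, replace the conditional distributions one time step at a time, and use that rescaling a vector $y$ to the $\ell^1$ norm of $x$ at most doubles $\|x-y\|_1$.

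The spectrum considered in [14] is that of the matrices $(P(\bar b\,|\,\bar a))$. These need rescaling before a limit is taken, since their only non-zero singular value diverges already for a biased coin. We use the scaling of canonical correlation analysis.

**Definition 2** *Let $1=s_1(L)\ge s_2(L)\ge\cdots$ be the singular values of*
$$H_L=\left(\frac{P(\bar a\bar b)}{\sqrt{P(\bar a)P(\bar b)}}\right)_{\bar b,\,\bar a\in O^L}.$$
*The* spectral tails *are $\Delta_m(L)=\big(\sum_{j>m}s_j(L)^2\big)^{1/2}$ and $\Delta_m=\sup_L\Delta_m(L)$.*

Equivalently, $\Delta_m(L)$ is the distance in $L^2(P_L\otimes P_L)$ from the kernel
$$k(\bar a,\bar b)=\frac{P(\bar a\bar b)}{P(\bar a)P(\bar b)}$$
to the kernels of rank at most $m$. Averaging out the first symbol of $\bar a$ and the last symbol of $\bar b$ increases neither rank nor distance. Hence $\Delta_m(L)$ is non-decreasing in $L$.

**Definition 3** *The process has* bounded dependence with gap $g\ge0$ *if for some $C\ge1$*
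$$\sum_{\bar c\in O^g}P(\bar a\bar c\bar b)\le C\,P(\bar a)P(\bar b)\qquad\text{for all }\bar a,\bar b\in O^*.$$
*We call $K=C\alpha^g$ its* dependence constant.

In the notation of [5] this says that $\psi^*(g+1)<\infty$. Every $\psi$-mixing process qualifies, and in particular every finitely dependent one. No rate of mixing is required, and not even ergodicity.

Gibbs measures in Bowen's sense have bounded dependence with gap $0$. So do all finite-dimensional processes. Indeed, in a basis $f_{\bar a_1},\dots,f_{\bar a_m}$ the prediction functions have bounded coordinates, and stationarity gives $f_{\bar a_i}(\bar b)\le P(\bar b)/P(\bar a_i)$.

## 3 Two Obstacles

The obvious way to exploit a thin spectrum is to discard its tail. Let $H_{L,a}$ be defined like $H_L$ with numerator $P(\bar aa\bar b)$. Let $U$ contain the $m$ leading left singular vectors of $H_L$, the first being $(\sqrt{P(\bar b)})_{\bar b}$. The *plain truncation* has the operators
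$$\tau_a=U^\top H_{L,a}\,(U^\top H_L)^\dagger. \tag{1}$$
It starts from the first unit vector and reads off the first coordinate. Up to a change of basis, (1) is the learning equation of [14] with square-root weighted columns, exact probabilities, and a characterizer made from the leading singular vectors.

**Proposition 1** *For every $0<\zeta\le1/40$ there is a process on six symbols with gap $0$, $K=4$ and $\Delta_5\le300\zeta^2$, whose five-dimensional plain truncation satisfies*
$$d_n\ge\zeta^2\,(31/30)^{n-1}-1$$
*for all $L\ge1$ and $n\ge2$.*

The proof is in Appendix A. Thus a truncated model can explode after $O(\log(1/\Delta_m))$ steps, in the complete absence of estimation noise.

The second obstacle is that one cannot ask for validity.

**Proposition 2** *For every $r\ge1$ there is a Markov chain with gap $0$, $K=2$ and $\Delta_{r+1}\le2e^{-r/16}$, for which every valid OOM of dimension $m$ has*
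$$d_2\ge\frac1{4(m+r+1)}-2e^{-r/8}.$$

The proof is in Appendix B. A dimension-free bound in terms of $\Delta_m$ must therefore admit negative values, and it must use a model other than (1).

## 4 History and Related Work

The exact correspondence between Hankel rank and dimension goes back to Heller [11], Carlyle and Paz [6], and Fliess [7]. Jaeger began an approximation theory for infinite-dimensional OOMs in unpublished notes. Anyszka [3] reconstructed its foundations and showed that the span of the prediction functions, with its natural inner product, is complete only in finite dimension. Error bounds were left open.

For linear systems, Hankel singular values control model reduction through the theorems of Adamyan, Arov and Krein [1] and Glover [8]. This theory extends to weighted automata over one letter [17]. For larger alphabets there are bounds in Euclidean norms: for singular value automata [4], for predictive state representations under a weighted loss [15], and for tensor trains and matrix product states [19; 22]. Passing from a Euclidean error on $O^n$ to total variation costs, in general, a factor exponential in $n$.

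Kulesza, Rao and Singh [16] discovered that discarding tiny singular values can cause large errors. Proposition 1 is an instance of this phenomenon which persists for all window lengths. The total variation bounds of Hsu, Kakade and Zhang [12] assume exact rank and depend on the smallest singular value. Liu and Moitra [18] avoid that dependence for low-rank distributions by a nonlinear projection in each sampling step, so their output is not a linear model.

The closest result is due to Guth Jarkovský, Molnár, Schuch and Cirac [9]. Suppose that a distribution on $O^n$, or a mixed quantum state, is within $\ell^1$ distance $\delta$ of rank $m$ across every cut. They merge the cuts along a binary tree and obtain a time-varying signed model of dimension $m$ with error
$$(2m+1)^{\lceil\log_2(n-1)\rceil}\,\delta. \tag{2}$$
They need no assumption on dependence, and one may take $\delta=\Delta_m$. For $\delta=m^{-\beta}$, however, (2) is at least $1$ for every $m$ as soon as $n\ge2^\beta+1$.

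We take from [9] the idea of arranging truncations in logarithmically many levels. The new steps are a way to make the loss per level independent of $m$, and a way to merge all levels into one time-invariant model of the same dimension. For the latter we draw levels geometrically at random, as in a skip list [20].

On the statistical side, bounded past–future information alone gives excess loss $O(1/\log N)$ through Markov approximation [21]. Han, Jiang and Wu [10] determined the optimal rates for hidden Markov and renewal processes. We use their reduction from prediction to compression.

## 5 Overview of the Damping Method

Here is the main result.

**Proposition 3** *Let the process have bounded dependence with gap $g$ and constant $K$. Put $\kappa=22\sqrt K$ if $g=0$, and $\kappa=70K^{3/2}$ otherwise. For all $m,L\ge1$ and $n\ge2$ there is a signed OOM $\mathcal A$ of dimension at most $m$ with*
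$$d_n(\mathcal A)\le n^\kappa\big(\Delta_m(L)+e^{-L/(6n)}\big). \tag{3}$$
*In particular, $\mathrm{err}_m(n)\le n^\kappa\Delta_m$.*

*Moreover, $\mathcal A$ is stable. Its state space has an inner product with $\mathbf 1w=\langle w_0,w\rangle$ for which*
$$\sum_{\bar c\in O^l}\|\tau_{\bar c}w\|\le n^\kappa\|w\|\qquad\text{for all vectors }w\text{ and all }l\le n. \tag{4}$$

The proof starts from a Hilbert space in which the true operators are bounded in the following sense: summed over all words of one length, they amplify a vector by at most a constant $M$, for all lengths of order $n$. They need not be contractions. If we project on a subspace after every symbol, we may pay the factor $M$ at every step. Proposition 1 shows that such exponential growth does occur.

We therefore use nested subspaces $V_0\supseteq V_1\supseteq\cdots$, where $V_0$ has dimension at most $m$. Imagine that after each symbol we draw a level $j$ with geometrically decreasing probabilities and project on $V_j$. The subspaces are chosen in turn.

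1. Run the model until the first level above $j$ is drawn. Its deviation from the true process over this stretch is small *on average* over the true states.
2. The deviation can therefore be large only in directions which the true states hardly use. Remove these directions from $V_j$ to obtain $V_{j+1}$.
3. On $V_{j+1}$ the deviation is bounded *uniformly*. So the amplification over the whole stretch is again of order $M$, and it does not accumulate across levels.

Each level lengthens the time scale by a constant factor and multiplies the error by at most $8$. After $O(\log n)$ levels the total loss is polynomial in $n$. By linearity, the random projection can finally be replaced by its expectation $\Phi$. The model has the operators $\Phi t_a$ on $V_0$.

## 6 A Hilbert Space of Prediction Functions

Fix $m$, $L$ and $n$, and put $z=1-1/(3n)$. Let $R$ be the law of the sequence obtained from $X_1X_2\ldots$ by overwriting its first $g$ symbols with independent uniform symbols. For $g=0$ we have $R=P$. Define
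$$\|f\|_0^2=(1-z)\sum_{\bar b\in O^*}z^{|\bar b|}\frac{f(\bar b)^2}{R(\bar b)},\qquad \omega(\bar a)=(1-z)\,z^{|\bar a|}\frac{P(\bar a)^2}{R(\bar a)}.$$
Let $\mathcal H$ be the closed span of the prediction functions under $\|\cdot\|_0$. We equip it with the equivalent Hilbert norm
$$\|f\|^2=f(\varepsilon)^2+\|f-f(\varepsilon)f_\varepsilon\|_0^2.$$
Then $\|f_\varepsilon\|=1$ and $\langle f_\varepsilon,f\rangle=f(\varepsilon)$. In particular, every difference $f_{\bar a}-f_\varepsilon$ is orthogonal to $f_\varepsilon$.

The size of a bounded operator $B$ on the true states is measured by its *average norm*,
$$\|B\|_{\rm av}^2=\|Bf_\varepsilon\|^2+\sum_{\bar a}\omega(\bar a)\,\|B(f_{\bar a}-f_\varepsilon)\|^2. \tag{5}$$
It vanishes only for $B=0$, because the prediction functions span a dense subspace.

Put $K'=K$ if $g=0$, and $K'=10K^3$ otherwise. In both cases $22\sqrt{K'}\le\kappa$.

**Proposition 4** *The norms above are finite, and the following statements hold.*

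1. *If $R(\bar c)=0$ then $t_{\bar c}=0$. For all $l\ge1$, all $f\in\mathcal H$ and all bounded $B$,*
$$\sum_{\bar c\in O^l}\frac{\|t_{\bar c}f\|^2}{R(\bar c)}\le K'z^{-l}\|f\|^2,\qquad \sum_{\bar c\in O^l}\frac{\|Bt_{\bar c}\|_{\rm av}^2}{R(\bar c)}\le K'z^{-l}\|B\|_{\rm av}^2.$$
2. *There is a subspace $V_0\ni f_\varepsilon$ of dimension at most $m$ whose orthogonal projection $\Pi_0$ satisfies*
$$\delta:=\|I-\Pi_0\|_{\rm av}\le2K\big(\Delta_m(L)+e^{-L/(6n)}\big).$$

The proof is in Appendix C. It is the only place in the proof of Proposition 3 where bounded dependence is used.

## 7 The Damping Principle: Construction and Error Bound

We treat words of all lengths at once. A *series* is a family $F=(F_{\bar c})_{\bar c\in O^*}$ of bounded operators on $\mathcal H$. Series are multiplied by
$$(FG)_{\bar c}=\sum_{\bar c=\bar a\bar b}F_{\bar b}\,G_{\bar a}.$$
A single operator is regarded as a series supported on $\varepsilon$. If $F_\varepsilon=0$, then $(I-F)^{-1}=\sum_{i\ge0}F^i$ is well defined, since each coefficient is a finite sum. Let $T$ be the series with $T_a=t_a$ for $a\in O$ and all other coefficients zero.

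The *average norm* and the *gain* of a series are
$$\|F\|_{\rm av}=\sum_{\bar c}\|F_{\bar c}\|_{\rm av},\qquad \Gamma(F)=\sup_{B\ne0}\frac{\|FB\|_{\rm av}}{\|B\|_{\rm av}},$$
where $B$ ranges over bounded operators. Both are countably subadditive. We have $\|FG\|_{\rm av}\le\Gamma(F)\|G\|_{\rm av}$, so the gain is submultiplicative. Orthogonal projections have gain at most $1$. The choice $B=\langle f_\varepsilon,\cdot\rangle f$ gives
$$\sum_{\bar c}\|F_{\bar c}f\|\le\Gamma(F)\,\|f\|. \tag{6}$$

To bound a gain we use the Cauchy–Schwarz inequality. Let $r$ be a probability distribution on $O^*$ which is positive wherever $F_{\bar c}\neq0$. Then
$$\|F\|_{\rm av}^2\le\sum_{\bar c}\frac{\|F_{\bar c}\|^2_{\rm av}}{r(\bar c)}. \tag{7}$$
Applying this to $FB$ and expanding by (5), we obtain
$$\sum_{\bar c}\frac{\|F_{\bar c}f\|^2}{r(\bar c)}\le\lambda^2\|f\|^2\ \text{ for all }f\quad\Longrightarrow\quad\Gamma(F)\le\lambda. \tag{8}$$

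The true process, run for a geometrically distributed time, is described by the series
$$G^{(\eta)}=\sum_{l\ge1}\eta(1-\eta)^{l-1}T^l.$$
Let $2/(3n)\le\eta\le1$. Then $\sum_{l\ge1}\eta(1-\eta)^{l-1}z^{-l}=\eta/(\eta-1+z)\le2$. Use (7) and (8) with $r(\bar c)=\eta(1-\eta)^{|\bar c|-1}R(\bar c)$ on non-empty words. With $M=\sqrt{2K'}$, Proposition 4(1) yields
$$\Gamma(G^{(\eta)})\le M,\qquad \|FG^{(\eta)}\|_{\rm av}\le M\|F\|_{\rm av}. \tag{9}$$
The second bound is obtained first for a single operator $F$, and then for series by summation.

The next proposition converts an average bound into a uniform bound. Its constants do not depend on the dimension.

**Proposition 5** *Let $\Pi$ be the orthogonal projection on a finite-dimensional subspace $V\ni f_\varepsilon$. Let $E$ be a series with $E=E\Pi$ and $\|E\|_{\rm av}\le M$. Then there is a subspace $V'$ with $f_\varepsilon\in V'\subseteq V$ whose orthogonal projection $\Pi'$ satisfies*
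$$\Gamma(E\Pi')\le\sqrt2\,M,\qquad\|E\Pi'\|_{\rm av}\le\|E\|_{\rm av},\qquad M\|\Pi-\Pi'\|_{\rm av}\le\|E\|_{\rm av}.$$

*Proof.* We may assume $E\ne0$. Put
$$r(\bar c)=\frac{\|E_{\bar c}\|_{\rm av}}{\|E\|_{\rm av}},\qquad A(f)=\sum_{\bar c}\frac{\|E_{\bar c}f\|^2}{r(\bar c)},\qquad u_{\bar a}=\Pi(f_{\bar a}-f_\varepsilon).$$
By (5),
$$A(f_\varepsilon)+\sum_{\bar a}\omega(\bar a)A(u_{\bar a})=\|E\|_{\rm av}^2. \tag{10}$$
The vectors $u_{\bar a}$ span $V^\circ=V\cap f_\varepsilon^\perp$, so $A$ is a finite quadratic form on $V$. Diagonalize its restriction to $V^\circ$. Let $V'$ be spanned by $f_\varepsilon$ and the eigenvectors with eigenvalue at most $M^2$. For $u\in V^\circ$ we then have
$$A(\Pi'u)+M^2\|(\Pi-\Pi')u\|^2\le A(u).$$
Inserting this into (10) gives
$$\sum_{\bar c}\frac{\|E_{\bar c}\Pi'\|_{\rm av}^2}{r(\bar c)}+M^2\|\Pi-\Pi'\|_{\rm av}^2\le\|E\|_{\rm av}^2.$$
Together with (7), this proves the second and third claims.

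For the first claim, write $f\in V'$ as $\lambda f_\varepsilon+u$ with $u\perp f_\varepsilon$. Since $A(f_\varepsilon)\le M^2$ by (10), we get $A(f)^{1/2}\le M(|\lambda|+\|u\|)\le\sqrt2M\|f\|$. Now apply (8). $\square$

We turn to the levels. Put $p=1/(5M)$ and $q=1-p$. Let $J\ge1$ be the least integer with $q^J\le1/n$, and write $\eta=q^J$. Then
$$\frac2{3n}\le\frac qn<\eta\le\frac1n,\qquad J\le1+5M\log n. \tag{11}$$
Given orthogonal projections $\Pi_0,\dots,\Pi_{j-1}$, define
$$\Psi_j=\sum_{i<j}pq^i\,\Pi_i,\qquad Y_j=q^j(I-T\Psi_j)^{-1}T,\qquad G_j=G^{(q^j)}.$$
The series $Y_j$ describes the randomly projected run of Section 5, stopped just before the first projection of level at least $j$. Replacing every $\Pi_i$ by $I$ turns $Y_j$ into $G_j$. From the identity $(I-T\Psi_j)(I-pY_j\Pi_j)=I-T\Psi_{j+1}$ we obtain
$$Y_{j+1}=q(I-pY_j\Pi_j)^{-1}Y_j,\qquad G_{j+1}=q(I-pG_j)^{-1}G_j. \tag{12}$$
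By (11), the bounds (9) apply to $G_0,\dots,G_J$.

**Proposition 6** *Assume $8^J\delta\le1$. There are subspaces $V_0\supseteq\dots\supseteq V_J\ni f_\varepsilon$ whose orthogonal projections satisfy, for $0\le j\le J$,*
$$\Gamma(Y_j\Pi_j)\le\tfrac52M,\qquad y_j:=\|(Y_j-G_j)\Pi_j\|_{\rm av}+M\|I-\Pi_j\|_{\rm av}\le8^jM\delta.$$

*Proof.* For $j=0$ we have $Y_0=G_0=T$, and both claims hold. Assume them for some $j<J$, and write $Z=Y_j\Pi_j$. By (9),
$$\|Z-G_j\|_{\rm av}\le\|(Y_j-G_j)\Pi_j\|_{\rm av}+\|G_j(I-\Pi_j)\|_{\rm av}\le y_j.$$
Equation (12) gives $Y_{j+1}\Pi_j=\frac qp\big((I-pZ)^{-1}-I\big)$, and likewise $G_{j+1}=\frac qp\big((I-pG_j)^{-1}-I\big)$. Hence
$$Y_{j+1}\Pi_j-G_{j+1}=q\,(I-pZ)^{-1}\,(Z-G_j)\,(I-pG_j)^{-1}. \tag{13}$$
Since $p\,\Gamma(Z)\le1/2$, the factor $(I-pZ)^{-1}$ has gain at most $2$. Since $pM=1/5$, the second bound in (9) shows that the factor $(I-pG_j)^{-1}$ multiplies the average norm by at most $5/4$. So (13) has average norm at most $\frac52y_j$.

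Now consider
$$E=(Y_{j+1}-G_{j+1})\Pi_j=(Y_{j+1}\Pi_j-G_{j+1})+G_{j+1}(I-\Pi_j).$$
We have $\|E\|_{\rm av}\le\frac72y_j\le M$. Apply Proposition 5 to $V_j$ and $E$, and call the resulting subspace $V_{j+1}$. This is not circular, because $Y_{j+1}$ depends only on $\Pi_0,\dots,\Pi_j$. Then
$$\Gamma(Y_{j+1}\Pi_{j+1})\le\Gamma(G_{j+1})+\Gamma(E\Pi_{j+1})\le(1+\sqrt2)M\le\tfrac52M,$$
$$y_{j+1}\le\|E\Pi_{j+1}\|_{\rm av}+M\|\Pi_j-\Pi_{j+1}\|_{\rm av}+M\|I-\Pi_j\|_{\rm av}\le\tfrac72y_j+\tfrac72y_j+y_j.\qquad\square$$

*Proof of Proposition 3.* Assume first that $8^J\delta\le1$. The *damping matrix*
$$\Phi=\frac{\Psi_J}{1-\eta}=\sum_{j<J}\frac{pq^j}{1-q^J}\,\Pi_j$$
is a convex combination of orthogonal projections. It maps $\mathcal H$ into $V_0$ and fixes $f_\varepsilon$. On $V_0$ put
$$\tau_a=\Phi\,t_a,\qquad w_0=f_\varepsilon,\qquad\sigma=\langle f_\varepsilon,\cdot\rangle.$$
We have $\sigma\Phi=\sigma$ and $\sigma\sum_at_a=\sigma$, and stationarity gives $\sum_at_af_\varepsilon=f_\varepsilon$. In a basis of $V_0$ whose vectors all have $\sigma$-value $1$, this is a signed OOM $\mathcal A$.

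For a word $\bar c$ of length $l\ge1$, the definition of $Y_J$ gives
$$\Phi\,(Y_J)_{\bar c}=\eta(1-\eta)^{l-1}\tau_{\bar c}\quad\text{on }V_0. \tag{14}$$
Also $\sigma(G_J)_{\bar c}f_\varepsilon=\eta(1-\eta)^{l-1}P(\bar c)$. Since $\Pi_Jf_\varepsilon=f_\varepsilon$, it follows that
$$\sum_{l\ge1}\eta(1-\eta)^{l-1}d_l(\mathcal A)=\sum_{\bar c}\big|\sigma(Y_J-G_J)_{\bar c}f_\varepsilon\big|\le y_J\le8^JM\delta.$$
The errors $d_l$ are non-decreasing, and the terms with $l\ge n$ have total weight $(1-\eta)^{n-1}\ge1/e$. Therefore
$$d_n(\mathcal A)\le eM8^J\delta. \tag{15}$$
If instead $8^J\delta>1$, take the one-dimensional model of independent symbols with law $P_1$. Its error is at most $2$, so it satisfies (15), and it trivially satisfies (4).

By (11) and $n\ge2$,
$$eM8^J\le31\sqrt{K'}\,n^{15\sqrt{K'}}\le n^{20\sqrt{K'}},\qquad 2K\le n^{2\sqrt{K'}}.$$
Hence (15) and Proposition 4(2) imply (3). Letting $L\to\infty$ gives $\mathrm{err}_m(n)\le n^\kappa\Delta_m$.

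It remains to prove (4) for the damped model. By (12), $\Gamma(Y_{j+1})\le2\Gamma(Y_j)$, so $\Gamma(Y_J)\le2^JM$. For $1\le l\le n$, Equations (6), (11) and (14) yield
$$\sum_{\bar c\in O^l}\|\tau_{\bar c}w\|\le\tfrac32\,e\,n\,2^JM\,\|w\|\le n\cdot eM8^J\,\|w\|\le n^\kappa\|w\|.\qquad\square$$

For a direct comparison with (2), one can allow the model to vary with time and use a binary tree of levels. Take $G_j=T^{2^j}$, $Y_0=T$, $Y_{j+1}=Y_j\Pi_jY_j$ and $J=\lceil\log_2n\rceil$. The bounds (9) hold for these $G_j$, because $z^{-l}\le2$ for $l\le2n-2$. Replace (13) by $Z^2-G_j^2=Z(Z-G_j)+(Z-G_j)G_j$. The same induction gives $y_{j+1}\le10My_j$, and hence the error $(10M)^{\lceil\log_2n\rceil}M\delta$. The base $2m+1$ of (2) has become a constant.

## 8 From Models Back to Spectra

For gap $0$, the spectral tail also bounds the error from below.

**Proposition 7** *If the process has bounded dependence with gap $0$ and constant $K$, then for all $m,n\ge1$*
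$$\mathrm{err}_m(2n)\ge\frac{\Delta_m(n)^4}{4K^2(m+1)^2}.$$

The proof is in Appendix D. Propositions 3 and 7 together characterize the rapidly approximable processes among those with gap $0$. Each of the following properties holds for $x_m(n)=\mathrm{err}_m(n)$ if and only if it holds for $x_m(n)=\Delta_m(n)$. The bounds are required for all $m\ge1$ and $n\ge2$.

- *Decay of exponential type $\gamma>0$:* there are $A,b>0$ with $x_m(n)\le n^A\exp(-bm^\gamma)$.
- *Superpolynomial decay:* there is $A$ such that for every $\beta>0$ some constant $C_\beta$ gives $x_m(n)\le C_\beta\, n^Am^{-\beta}$.

Proposition 7 leads from errors to tails. For the other direction, use (3) with $L=6n\lceil m^\gamma\rceil$ and with $L=6nm$, respectively.

## 9 A Case Study: Learning Without a Finite Dimension

We now return to the suggestion of [14] about learning. A learner that predicts each symbol from the preceding ones is the same thing as a probability measure $Q$ on $O^\infty$. Its cumulative excess log-loss over $N$ symbols is the Kullback–Leibler divergence $D(P_N\|Q_N)$, called its *redundancy*.

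**Proposition 8** *There is a measure $Q$, depending only on $O$, with the following property. Let the process have bounded dependence, with $K$ and $\kappa$ as in Proposition 3. If $2\le n\le N$ and $\Delta_m\le n^{-\kappa-3}$, then*
$$D(P_N\|Q_N)\le\frac{2N}{n}\big(2+\log(\alpha K)\big)+A_0\,\alpha m^2\big(\kappa\log n+\log(\alpha m)\big),$$
*where $A_0$ is an absolute constant. Furthermore, $Q$ yields a predictor of $X_{N+1}$ from $X_1,\dots,X_N$ whose expected log-loss exceeds the entropy rate by at most $(D(P_N\|Q_N)+\log K)/N$.*

The proof is in Appendix E. The learner knows neither the dependence constant nor the spectrum. For fixed $\alpha$ and $K$, its excess prediction loss is as follows.

| Spectral tail $\Delta_m$ | Choice of $n$ | Excess loss |
|---|---|---|
| $O(m^{-\beta})$ | $N^{\beta/(\beta+2\kappa+6)}$ | $O\big(N^{-\beta/(\beta+2\kappa+6)}\log N\big)$ |
| faster than every power | $N$ | $N^{-1+o(1)}$ |
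| $O(\exp(-m^\gamma))$ | $N$ | $O\big((\log N)^{1+2/\gamma}/N\big)$ |

With $n=N$, the process costs no more than a family with $\alpha m^2$ parameters, up to a constant factor. Here $m$ is its numerical rank at precision $N^{-\kappa-3}$. For the last row of the table we show that this count is sharp.

**Proposition 9** *Fix $\gamma>0$. Let $\mathcal C_\gamma$ be the class of binary stationary processes with gap $0$, $K=2$, and $\Delta_m\le\exp(-m^\gamma)$ for all $m\ge1$. Then, as $N\to\infty$,*
$$\inf_Q\ \sup_{P\in\mathcal C_\gamma}D(P_N\|Q_N)=\Theta\big((\log N)^{1+2/\gamma}\big).$$

The proof is in Appendix F.

## 10 Discussion

Under bounded dependence, the identity between rank and dimension is stable: approximate rank $m$ gives an approximate model of dimension $m$, with a polynomial loss in total variation. The model lives on a subspace obtained from the leading singular functions, as in spectral learning. The additional ingredient is that the model must slowly forget certain directions of that subspace.

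Three questions remain open here.

- We do not know whether a dimension-free polynomial bound holds for stationary processes without bounded dependence.
- We do not know the best exponent. For gap $0$ we obtain $O(\sqrt K)$ with time-invariant models and $O(\log 2K)$ with time-varying ones. We have no lower bound that grows with $K$.
- The damping matrix is computed from the deviation between the model and the true process. It would be useful to estimate this deviation from the training string, for instance inside the iterations of the algorithm of [14].

## Appendix A: Proof of Proposition 1

The process is a pair of independent processes. The first is the stationary Markov chain on $\{1,2,3\}$ with transition matrix $B_1$, where
$$B_1=\frac19\begin{pmatrix}8&1&0\\1&7&1\\0&1&8\end{pmatrix},\qquad B_2=\frac19\begin{pmatrix}7&3&-1\\3&3&3\\-1&3&7\end{pmatrix}.$$
Its singular values are the eigenvalues $1,8/9,2/3$ of $B_1$, and its kernel is at most $8/3$. The matrix $B_2$ is $B_1$ with the last eigendirection $(1,-2,1)$ removed.

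The second process has symbols $x=\pm1$ and probabilities $e_1^\top\rho_{x_n}\cdots\rho_{x_1}e_1$, where
$$\rho_x=\frac12\begin{pmatrix}1&\zeta x\\ \zeta x&0.9\,x\end{pmatrix}.$$
The identity $\rho_1+\rho_{-1}=\mathrm{diag}(1,0)$ gives normalization and stationarity. A normalized state $(1,\phi)^\top$ emits $x$ with probability $(1+\zeta x\phi)/2$ and moves to
$$\phi'=\frac{x(\zeta+0.9\phi)}{1+\zeta x\phi}.$$
This map preserves the interval $|\phi|\le20\zeta$, so all probabilities are positive.

The matrices $\rho_x$ are symmetric, so the normalized row vectors $e_1^\top\rho_{\bar b}$ obey the same bound. Hence the kernel of the second process satisfies $|k-1|\le400\zeta^2\le1/4$. Its matrix $H_L$ has rank $2$, since $P(x_1x_2)=(1+\zeta^2x_1x_2)/4$. The singular directions are the states $e_1$ and $e_2$, because $e_1$ represents $f_\varepsilon$ and $e_2$ represents a function of total mass zero. The singular values are $1$ and some $s\in(0,400\zeta^2]$.

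The pair therefore has $K\le4$ and the singular values $1>8/9>2/3>s>8s/9>2s/3$. This gives the bound on $\Delta_5$.

Identify the column space of $H_L$ with the state space $\mathbb R^3\otimes\mathbb R^2$. Then $H_{L,a}=t_aH_L$ and $H_L(U^\top H_L)^\dagger=U$, so (1) reads $\tau_a=U^\top t_aU$. Thus the plain truncation deletes the direction $(1,-2,1)\otimes e_2$ after every step.

Let $\hat P$ denote its values, and put $S=\rho_1-\rho_{-1}=\left(\begin{smallmatrix}0&\zeta\\ \zeta&0.9\end{smallmatrix}\right)$. For $v\in\{1,2,3\}^n$,
$$\sum_{x\in\{\pm1\}^n}x_1\cdots x_n\,\hat P(v,x)=\frac13\sum_{i}\ \prod_{t=1}^nS_{i_t,i_{t-1}}\prod_{t=1}^{n-1}B_{i_t}(v_{t+1},v_t),$$
where $i$ ranges over the paths in $\{1,2\}$ with $i_0=i_n=1$. The matrix $B_1$ vanishes wherever $B_2$ is negative. So for fixed $v$, all non-zero terms on the right have the same sign. Keeping only the path $i_1=\dots=i_{n-1}=2$, we get
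$$\sum_{v,x}|\hat P(v,x)|\ge\zeta^2\,0.9^{\,n-2}\cdot\tfrac13\,\mathbf 1\,|B_2|^{n-1}\,\mathbf 1^\top,$$
where $|B_2|$ is the entrywise absolute value. This matrix is positive definite, and $\frac13\mathbf 1|B_2|\mathbf 1^\top=31/27$. By Jensen's inequality applied to its spectral decomposition, the right side is at least $\zeta^2\,0.9^{\,n-2}(31/27)^{n-1}\ge\zeta^2(31/30)^{n-1}$. Subtracting the total mass of $P_n$ gives the claim.

## Appendix B: Proof of Proposition 2

Let $O=\{\pm1\}^r$ and $\ell(x,y)=1+2\langle x,y\rangle/r$. This kernel has rank at most $r+1$. Let $k$ be $\ell$ clipped to $[0,2]$. Then $k$ is symmetric and $k(x,y)+k(x,-y)=2$. So $2^{-r}k$ is the transition matrix of a chain with uniform stationary law, whose past–future kernel is $k$ evaluated at the two adjacent symbols.

We have $|k-\ell|\le1$. By Hoeffding's inequality, $k\ne\ell$ on a fraction at most $2e^{-r/8}$ of all pairs. This gives the bound on $\Delta_{r+1}$.

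For the lower bound we compare trace and rank, as is done for perturbed identity matrices [2]. Let $\mathcal A$ be valid of dimension $m$, and put
$$E(x,y)=4^rP_{\mathcal A}\big(x\,(-y)\big)-\ell(x,-y).$$
This matrix has rank at most $m+r+1$. Its diagonal entries are at least $1$, because $\ell(x,-x)=-1$.

Let $\zeta$ be the mean of $|E|$. At least half of the rows have absolute sum at most $2^{r+1}\zeta$. The principal submatrix on these rows has trace at least $2^{r-1}$. It has at most $m+r+1$ non-zero eigenvalues, each of modulus at most $2^{r+1}\zeta$. Hence $\zeta\ge1/(4(m+r+1))$. Finally, $d_2(\mathcal A)\ge\zeta-2e^{-r/8}$.

## Appendix C: Proof of Proposition 4

We first show that
$$P(\bar b\,|\,\bar a)\le KR(\bar b),\qquad R(\bar a\bar b)\le KR(\bar a)R(\bar b). \tag{16}$$
Split $\bar b=\bar b'\bar b''$ with $|\bar b'|=\min(g,|\bar b|)$, and split $\bar a$ in the same way. Then $R(\bar b)=\alpha^{-|\bar b'|}P(\bar b'')$, so $CP(\bar b'')\le KR(\bar b)$. Dropping the constraint on the symbols in $\bar b'$ and using Definition 3 gives
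$$P(\bar a\bar b)\le CP(\bar a)P(\bar b''),\qquad R(\bar a\bar b)\le C\alpha^{-|\bar a'|}P(\bar a'')P(\bar b'').$$
Both inequalities are trivial if $\bar b''$ is empty. They imply (16).

In particular $P\le KR$, $\|f_{\bar a}\|_0^2\le K$ and $\sum_{\bar a}\omega(\bar a)\le K$. So all norms are finite. Every $f\in\mathcal H$ vanishes on words of probability zero and satisfies $\sum_{\bar b\in O^l}f(\bar b)=f(\varepsilon)$, because the prediction functions do. The first property shows that $R(\bar c)=0$ implies $t_{\bar c}=0$. The second gives $|f(\varepsilon)|\le\|f\|_0$ by Cauchy–Schwarz.

**Statement 1.** Introduce the auxiliary norm
$$\|B\|_{\rm av,0}^2=\sum_{\bar a}\omega(\bar a)\|Bf_{\bar a}\|^2=(1-z)\sum_{\bar a}z^{|\bar a|}\frac{\|Bt_{\bar a}f_\varepsilon\|^2}{R(\bar a)}.$$
By (16),
$$\sum_{\bar c\in O^l}\frac{\|t_{\bar c}f\|_0^2}{R(\bar c)}\le K(1-z)\sum_{\bar c\in O^l}\sum_{\bar b}z^{|\bar b|}\frac{f(\bar c\bar b)^2}{R(\bar c\bar b)}\le Kz^{-l}\|f\|_0^2,$$
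$$\sum_{\bar c\in O^l}\frac{\|Bt_{\bar c}\|_{\rm av,0}^2}{R(\bar c)}\le K(1-z)\sum_{\bar c\in O^l}\sum_{\bar a}z^{|\bar a|}\frac{\|Bt_{\bar a\bar c}f_\varepsilon\|^2}{R(\bar a\bar c)}\le Kz^{-l}\|B\|_{\rm av,0}^2.$$
The first line also shows that $t_a$ is bounded on $\mathcal H$, which it maps into itself.

It remains to compare the norms. Stationarity gives
$$f_\varepsilon=(1-z)\sum_{\bar a}z^{|\bar a|}P(\bar a)f_{\bar a}. \tag{17}$$
If $g=0$, then $\langle f_\varepsilon,f\rangle_0=f(\varepsilon)$. Moreover $\omega$ is then a probability distribution under which $f_{\bar a}$ has mean $f_\varepsilon$. By Pythagoras, $\|\cdot\|=\|\cdot\|_0$ and $\|\cdot\|_{\rm av}=\|\cdot\|_{\rm av,0}$.

For general $g$ we use $|f(\varepsilon)|\le\|f\|_0$ and $\|f_\varepsilon\|_0^2\le K$. We also use $\sum\omega\le K$ and $\|Bf_\varepsilon\|\le\|B\|_{\rm av,0}$, the latter from (17) and Cauchy–Schwarz. The triangle inequality then gives
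$$\|f\|^2\le5K\|f\|_0^2,\qquad\|f\|_0^2\le2K\|f\|^2,$$
$$\|B\|_{\rm av}^2\le5K\|B\|_{\rm av,0}^2,\qquad\|B\|_{\rm av,0}^2\le2K\|B\|_{\rm av}^2.$$
This proves Statement 1 with $K'=10K^3$.

**Statement 2.** On $O^L\times O^L$, the constant functions form a singular pair of $k$ with singular value $1$. Hence some kernel $h$ of rank at most $m-1$ is at $L^2(P_L\otimes P_L)$ distance $\Delta_m(L)$ from $k-1$.

Extend $h$ to words of all lengths. If $|\bar a|,|\bar b|\le L$, let $h(\bar a,\bar b)$ be its conditional expectation under $P_L\otimes P_L$, given that the first word ends with $\bar a$ and the second begins with $\bar b$. Otherwise put $h(\bar a,\bar b)=0$. The extension still has rank at most $m-1$. So the functions $h_{\bar a}:\bar b\mapsto h(\bar a,\bar b)P(\bar b)$ lie in a space $W$ of dimension at most $m-1$. We have
$$\sum_{\bar a}\omega(\bar a)\|f_{\bar a}-f_\varepsilon-h_{\bar a}\|_0^2=\sum_{i,l\ge0}(1-z)^2z^{i+l}S_{il},$$
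where
$$S_{il}=\sum_{\bar a\in O^i,\ \bar b\in O^l}\frac{P(\bar a)^2P(\bar b)^2}{R(\bar a)R(\bar b)}\big(k(\bar a,\bar b)-1-h(\bar a,\bar b)\big)^2.$$

If $i,l\le L$, then $P\le KR$ and Jensen's inequality give $S_{il}\le K^2\Delta_m(L)^2$. Otherwise $h=0$. Both $P(\bar a\bar b)$ and $P(\bar a)P(\bar b)$ are at most $K^2R(\bar a)R(\bar b)$, so in this case
$$S_{il}\le K^2\sum_{\bar a,\bar b}|P(\bar a\bar b)-P(\bar a)P(\bar b)|\le2K^2.$$
The pairs $(i,l)$ of the second kind have total weight at most $2z^L\le2e^{-L/(3n)}$. The whole sum is therefore at most $K^2\Delta_m(L)^2+4K^2e^{-L/(3n)}$.

Project $W$ orthogonally, with respect to $\|\cdot\|_0$, on the closed subspace $\{f\in\mathcal H:f(\varepsilon)=0\}$. This subspace contains every $f_{\bar a}-f_\varepsilon$, so the distances do not increase, and on it the two norms agree. The span of the image and $f_\varepsilon$ is the required $V_0$.

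## Appendix D: Proof of Proposition 7

Let $\mathcal A$ have dimension at most $m$ and $d_{2n}(\mathcal A)\le\zeta$, where $\zeta>0$. On $O^n\times O^n$, the kernel
$$\ell(\bar a,\bar b)=\frac{P_{\mathcal A}(\bar a\bar b)}{P(\bar a)P(\bar b)}$$
has rank at most $m$ and is within $\zeta$ of $k$ in $L^1(P_n\otimes P_n)$. Put $\lambda=\sqrt\zeta/(m+1)$. Call $\bar a$ *good* if the rows $k(\bar a,\cdot)$ and $\ell(\bar a,\cdot)$ are within $\lambda$ in $L^1(P_n)$. The other words have total probability at most $\zeta/\lambda$.

Among the good rows of $\ell$, choose a basis $\ell(\bar a_i,\cdot)$ of their span with maximal volume. By Cramer's rule, every good row equals $\sum_ic_i(\bar a)\ell(\bar a_i,\cdot)$ with $|c_i(\bar a)|\le1$. Define $\ell'(\bar a,\cdot)=\sum_ic_i(\bar a)k(\bar a_i,\cdot)$ for good $\bar a$, and $\ell'(\bar a,\cdot)=0$ otherwise. Then $\ell'$ has rank at most $m$.

A good row of $k-\ell'$ has $L^1$ norm at most $(m+1)\lambda$ and supremum norm at most $(m+1)K$. Any other row has squared $L^2$ norm at most $K$. Thus
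$$\Delta_m(n)^2\le(m+1)^2K\lambda+K\zeta/\lambda=2K(m+1)\sqrt\zeta.$$
Let $\zeta$ decrease to $\mathrm{err}_m(2n)$.

## Appendix E: Proof of Proposition 8

**The learner.** Draw $m$, $n$ and $b$ independently, each taking the value $i\ge1$ with probability $1/(i(i+1))$. Draw $m\times m$ matrices $\tilde\tau_a$ uniformly among those with entries in $2^{-b}\mathbb Z\cap[-2^b,2^b]$. On $O^n$ put
$$\tilde P(\bar a)=e_1^\top\tilde\tau_{\bar a}e_1,\qquad s(\bar a)=|\tilde P(\bar a)|+\frac{\alpha^{-n}}n,\qquad S=\frac{s}{\sum_{\bar a}s(\bar a)}.$$
Emit independent blocks with law $S$. Let $Q$ be the resulting mixture.

**A good component.** Fix $m$ and $n$ as in the statement. Proposition 3 with large $L$ gives a model with $d_n\le2n^{-3}\le1/(2n)$ which satisfies (4). Put $\Lambda=n^\kappa$. Write the operators in an orthonormal basis beginning with $w_0$, and pad them with zeros to size $m$. Their entries have modulus at most $\Lambda$.

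Let $b$ be least with $2^b\ge4\alpha mn^2\Lambda^2$, and round the entries to the grid. The operator norms of the $\alpha$ rounding errors sum to some $\xi\le\alpha m2^{-b}$. Expand each product $\tilde\tau_{\bar a}$ according to the positions at which a rounding error occurs, and apply (4) between these positions. This gives
$$\sum_{\bar a\in O^n}|\tilde P(\bar a)-P_{\mathcal A}(\bar a)|\le\sum_{i\ge1}\binom ni\xi^i\Lambda^{i+1}\le2n\xi\Lambda^2\le\frac1{2n}.$$
So $\tilde P$ is within $1/n$ of $P_n$. It follows that $\sum s\le2$ and $\sum(P-s)_+\le1/n$. Where $P>s$, we have
$$P\log\frac Ps\le(P-s)\Big(1+\log\frac Ps\Big)\le(P-s)(1+\log n+n\log\alpha).$$
Hence $D(P_n\|S)\le\log2+(1+\log n)/n+\log\alpha\le2+\log\alpha$.

**Redundancy.** Let $h_i$ be the entropy of $P_i$. By (16), the mutual information between a block and an adjacent later block of length $l$ is at most $\log K-D(P_l\|R_l)\le\log K$. Therefore
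$$h_{jl}\ge j(h_l-\log K)\qquad(j,l\ge1). \tag{18}$$
For $j=\lceil N/n\rceil\le2N/n$ we obtain
$$D(P_{jn}\|S^{\otimes j})=jD(P_n\|S)+jh_n-h_{jn}\le j\big(2+\log(\alpha K)\big).$$
Restricting to the first $N$ symbols does not increase the divergence. Replacing this component by the mixture $Q$ adds at most the negative logarithm of its prior weight. That quantity is $O(\alpha m^2b+\log n)$, and $b=O(\kappa\log n+\log(\alpha m))$.

**Prediction.** Following [10], predict $X_{N+1}$ by the average of $Q(\cdot\,|\,X_{N-t+1}\dots X_N)$ over $t=0,\dots,N-1$. By concavity of the logarithm and stationarity, the expected loss is at most $(h_N+D(P_N\|Q_N))/N$. Letting $j\to\infty$ in (18) shows that $h_N/N$ exceeds the entropy rate by at most $(\log K)/N$.

## Appendix F: Proof of Proposition 9

The upper bound is Proposition 8 with $n=N$ and $m=\lceil((\kappa+3)\log N)^{1/\gamma}\rceil$. For the lower bound we construct a large subfamily of $\mathcal C_\gamma$ whose members can be told apart. Throughout, $N$ is sufficiently large.

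**The family.** Let $O=\{\pm1\}$, $\zeta=N^{-1/10}$ and $W=\lceil N^{1/10}\rceil$. Let $l$ be the largest integer with $(3\cdot2^l)^\gamma\le\frac1{20}\log N$. There are
$$r=4^{l-1}=\Theta\big((\log N)^{2/\gamma}\big)$$
sets $A\subseteq\{1,\dots,2l\}$ which contain both $1$ and $2l$. For each of them choose a parameter $\theta_A\in\{1,\dots,W\}/(2rW)$, and write $\chi_A(x)=\prod_{i\in A}x_i$.

Tile the integers by a stationary renewal process whose tiles have length $1$ with probability $1-\zeta$ and length $2l$ with probability $\zeta$. Fill the tiles independently. A short tile receives a fair bit. A long tile receives a word with density $1+\sum_A\theta_A\chi_A$ relative to the uniform law. This density lies in $[\frac12,\frac32]$.

Given the tiling, the density of a window is the product of the densities of the long tiles that lie entirely inside it. Incomplete tiles contribute $1$, because every $\chi_A$ involves both end symbols.

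**Membership in $\mathcal C_\gamma$.** Consider adjacent words $\bar a,\bar b$. The cut between them is a tile boundary with probability $\pi=1/(1+\zeta(2l-1))$. For $0\le i<2l$, let $\rho_i^+(\bar b)$ be the density of $\bar b$, given that the nearest boundary to the right of the cut is at distance $i$. Define $\rho_i^-(\bar a)$ likewise on the left.

A boundary can be followed, or preceded, by $i$ short tiles. Hence $\rho_0^\pm\ge(1-\zeta)^i\rho_i^\pm\ge\frac12\rho_i^\pm$. Conditioning on the position of the cut in the tiling gives
$$\pi\le\frac{2^{|\bar a\bar b|}P(\bar a\bar b)}{\rho_0^-(\bar a)\,\rho_0^+(\bar b)}\le\pi+6(1-\pi).$$
The same bounds hold when one word is empty. So $k=1+O(\zeta l)$ uniformly. This shows that $K=2$ is admissible, and that
$$\Delta_m\le\Delta_1\le N^{-1/20}\le\exp(-m^\gamma)\qquad\text{for }m\le3\cdot2^l.$$
The same conditioning writes the Hankel matrix, for windows of length at least $2l$, as a sum of matrices of total rank at most
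$$1+\sum_{i=1}^{2l-1}2^{\min(i,\,2l-i)}\le3\cdot2^l.$$
So $\Delta_m=0$ for all larger $m$.

**Identification.** A window of length $2l$ is uniformly distributed unless it coincides with a long tile. Therefore $\chi_A(X_1\dots X_{2l})$ has mean $\pi\zeta\theta_A$.

The distance to the next boundary is a Markov chain. From any state it is at a boundary $2l$ steps later with probability at least $(1-\zeta)^{2l}\ge1/2$. Also, windows more than $4l$ apart are independent given the tiling. So the covariance of $\chi_A$ at two windows $t$ steps apart is $O(2^{-t/(2l)})$, and the average of $\chi_A$ over all windows of the sample has variance $O(l/N)$.

By Chebyshev's inequality, all $r$ averages are within $N^{-1/3}$ of their means with probability $1-o(1)$. Distinct possible means differ by at least $\pi\zeta/(2rW)=N^{-1/5-o(1)}$. Thus $\theta$ can be recovered with probability $1-o(1)$.

For uniformly random $\theta$, Fano's inequality gives
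$$I(\theta;X_1,\dots,X_N)\ge(1-o(1))\,r\log W=\Theta\big((\log N)^{1+2/\gamma}\big).$$
For every $Q$, the average of $D(P_N\|Q_N)$ over the family is at least this mutual information.
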